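# Matching Queues with Abandonments in Quantum Switches: Cut Conditions for Stability in Any Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quantum switch that serves requests for entanglement between pairs of nodes, where the admissible pairs form an arbitrary graph. Qubits are generated as Poisson processes, are kept in unlimited memories, and abandon (decohere) after independent exponential times. The switch observes abandonments, and it may idle and discard qubits.

We give explicit inequalities, one for each edge and one for each pair of disjoint sets of nodes, that describe the capacity region up to a universal factor in the coherence times. Every stabilizable demand satisfies them. Conversely, if a demand satisfies them and $0<\epsilon\le1/2$, then $1-\epsilon$ times that demand can be stabilized once the coherence times are multiplied by $C\log^7(1/\epsilon)$. The constant $C$ does not depend on the number of nodes, the topology, or any of the rates. For these inequalities, a factor of order $\log(1/\epsilon)$ is necessary. As a consequence, we obtain a formula for the coherence time that a given demand requires, exact up to a polylogarithmic function of the distance to full load.

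## 1. Introduction

A quantum switch shares entangled qubits with each of its nodes, and it connects two nodes by consuming one qubit from each. Requests can wait, but stored qubits decohere. The switch must therefore hold an inventory to make up for the randomness of qubit generation, and it constantly loses part of that inventory. Without decoherence, stability is decided by the load of each node [8]. With decoherence, it depends on the whole topology.

Zubeldia, Jhunjhunwala and Maguluri [17] modeled this system as a network of matching queues with abandonments. They found the stability region of non-idling policies for one type of request (the Y-topology) and for two types sharing a node (the W-topology), and they left larger networks as their main open direction. Their analysis uses the fact that, when requests are backlogged, a signed sum of the qubit queues is a two-sided queue. In the W-topology this sum is $Q_1+Q_3-Q_2$.

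For general topologies, the capacity region has since been expressed through a Markov decision process of exponential size [6]. Moreover, approximating the maximum throughput within a small constant relative error is NP-hard [16]. These results leave open a basic design question: how long must the memories last in order to serve a given demand, and which features of the topology decide this? We show that signed sums of qubit queues answer the question in every topology, up to a factor that does not depend on the switch.

### 1.1. Our contribution

We work in continuous time, with two-party requests, Poisson arrivals, independent exponential abandonments, and policies that may idle and discard qubits. All rates and success probabilities can be heterogeneous.

1. **Capacity region.** We define an explicit convex set $\mathcal R(\boldsymbol\gamma)$, where $\boldsymbol\gamma$ is the vector of abandonment rates. For $0<\epsilon\le 1/2$, the capacity region $\Lambda$ satisfies (Theorem 1)
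$$\Lambda(\boldsymbol\gamma)\subseteq\mathcal R(\boldsymbol\gamma),\qquad (1-\epsilon)\,\mathcal R(\boldsymbol\gamma)\subseteq\Lambda\Big(\frac{\boldsymbol\gamma}{C\log^7(1/\epsilon)}\Big).$$
The guarantee holds for all request types at once, however small their rates.

2. **Coherence time and throughput loss.** For identical memories, we determine the coherence time needed to serve a demand in full. For demands that saturate every node, we determine the fraction that must be given up. Both formulas are exact up to polylogarithmic factors (Corollaries 1 and 2).

3. **Methodological contribution.** Most qubit queues of a large switch can be empty most of the time, which rules out fluid and diffusion approximations. Our policy keeps qubits in *reserves* whose contents its controller never looks at. Each reserve then stays exactly Poisson, and its mean can be controlled like a fluid even when it is far below one. The fluid is steered by a linear controller built from multicommodity flows. No estimate uses a union bound over nodes.

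### 1.2. Previous work

Continuous-time models of a quantum switch go back to [14]. Max-Weight policies are throughput optimal when qubits last one slot [15] or forever [8], but not in general [6]. Srikant [13] gives a polynomial-time policy for a slotted switch, with a guaranteed fraction of the capacity region that is determined by single-node Markov chains.

With backlogged requests, our model is dynamic matching with abandonment [2, 7]. Our edge inequalities are a form of the constraints in the linear programs of those papers. The best general guarantee that we know of is one half of the optimal reward [3]. Near-optimality is known for a fixed number of waiting types [1] and in large-market limits [4]. Kohlenberg and Gurvich [9] find the order of the loss due to abandonment for a single edge, in all parameter regimes. To our knowledge, the cut inequalities below and their approximate sufficiency are new.

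The idea of steering random load along multicommodity flows comes from Bansal and Feldheim [5]. They use Räcke's decomposition [12], which loses logarithms of the number of nodes. We use instead a local form of the region-growing argument of Leighton and Rao [11].

### 1.3. Notation

We write $r^+=\max\{r,0\}$, and $a(S)=\sum_{v\in S}a_v$ for a vector indexed by nodes. For a matrix $P$, $|P|$ is its entrywise absolute value. Inequalities between vectors are coordinatewise. The letter $C$ denotes absolute constants, which may change from line to line.

## 2. Three-way matching in an arbitrary topology

### 2.1. Model

Let $G=(V,E)$ be a finite simple graph. Qubits arrive at node $v$ as a Poisson process of rate $\mu_v>0$, and each stored qubit abandons at rate $\gamma_v>0$. Requests of type $e\in E$ arrive as a Poisson process of rate $\lambda_e$ and never abandon. An attempt to serve a request of type $e=uv$ is instantaneous and consumes one qubit at each of $u$ and $v$. It succeeds with probability $p_e>0$, and otherwise the request stays. All primitives are independent, buffers are infinite, and the system starts empty.

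Let $Q_v(t)$ and $N_e(t)$ be the numbers of qubits and requests. A policy makes attempts and discards qubits on the basis of the past, including past abandonments. It may be randomized and may depend on the rates.

We describe a demand by its attempt rates $x_e=\lambda_e/p_e$. The *capacity region* $\Lambda(\boldsymbol\gamma)$ is the set of $\mathbf x$ for which some policy achieves $\sup_t\mathbb E[N_e(t)]<\infty$ for all $e$.

### 2.2. Stability region

For a demand $\mathbf x$, define
$$x(v)=\sum_{e\ni v}x_e,\qquad s_v=\mu_v-x(v),\qquad q_v=\frac{s_v}{\gamma_v}.$$
Thus $s_v$ is the rate at which node $v$ can afford to lose qubits, and $q_v$ is the mean inventory that it can afford.

For disjoint $A,B\subseteq V$, let $x(A,B)$ be the total rate of the edges between $A$ and $B$. With $y=\mathbf 1_A-\mathbf 1_B$, put
$$b(A,B):=\mu(A\cup B)-2x(A,B)=s(A\cup B)+\sum_{uv\in E}x_{uv}|y_u+y_v|.\tag{1}$$
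This is the rate at which qubits leave $A\cup B$ by any means other than a matching between $A$ and $B$.

**Definition 1.** The set $\mathcal R(\boldsymbol\gamma)$ consists of the demands $\mathbf x\ge0$ with $\mathbf s\ge0$ such that
$$x_{uv}\le\mu_uq_v+\mu_vq_u\qquad\text{for all }uv\in E,\tag{E}$$
$$x(A,B)\le5\,q(A\cup B)\,b(A,B)\qquad\text{for all disjoint }A,B\subseteq V.\tag{C}$$

With $S=A\cup B$, inequality (C) reads $x(A,B)\le5\mu(S)q(S)/(1+10q(S))$. Hence $\mathcal R(\boldsymbol\gamma)$ is convex and is closed under decreasing $\mathbf x$.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every graph and all rates.*

*(i) If some policy achieves $\mathbb E[N_e(t)]/t\to0$ for all $e$, then $\mathbf x\in\mathcal R(\boldsymbol\gamma)$. In particular, $\Lambda(\boldsymbol\gamma)\subseteq\mathcal R(\boldsymbol\gamma)$.*

*(ii) If $\mathbf x\in\mathcal R(\boldsymbol\gamma)$, $0<\epsilon\le1/2$ and $K\ge C\log^7(1/\epsilon)$, then $(1-\epsilon)\mathbf x\in\Lambda(\boldsymbol\gamma/K)$.*

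To see why (C) is necessary, note that matchings between $A$ and $B$ do not move $Q(A)-Q(B)$. Arrivals push this difference in each direction at rate at least $x(A,B)$, while the restoring drift is at most of order $b(A,B)$. The inventory must therefore be at least of order $x(A,B)/b(A,B)$. In the W-topology, the cut $A=\{1,3\}$, $B=\{2\}$ corresponds to the two-sided queue of [17]. Part (i) is proved in Appendix A.

Part (ii) says that there is essentially no other obstruction. Its proof is developed in Sections 3 and 4 and completed in Appendix F. The next result, also proved in Appendix A, shows that the factor $K$ must grow as $\epsilon\to0$, and that large cuts cannot be omitted.

**Proposition 1.** *Let $0<\epsilon\le1/2$.*

*(i) In the Y-topology there are rates and $\mathbf x\in\mathcal R(\boldsymbol\gamma)$ for which $(1-\epsilon)\mathbf x\in\Lambda(\boldsymbol\gamma/K)$ implies $K\ge\frac14\log(1/\epsilon)$.*

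*(ii) On an even cycle with $n$ nodes there are rates and a demand $\mathbf x$ that satisfy every constraint of Definition 1, except possibly (C) for the bipartition, and for which $(1-\epsilon)\mathbf x\in\Lambda(\boldsymbol\gamma/K)$ implies $K\ge1/(160n\epsilon)$.*

### 2.3. Coherence time and throughput loss

**Corollary 1.** *Suppose that $\gamma_v=1/T$ for all $v$, and let $\mathbf x\ne0$ have load $\rho=\max_vx(v)/\mu_v<1$. Let $T^*$ be the infimum of the coherence times $T$ for which $\mathbf x$ is in the capacity region. Put*
$$T_0=\max\left\{\max_{uv\in E}\frac{x_{uv}}{\mu_us_v+\mu_vs_u},\ \max_{x(A,B)>0}\frac{x(A,B)}{5\,s(A\cup B)\,b(A,B)}\right\}.$$
*Then $T_0\le T^*\le C\,T_0\log^7\frac{4}{1-\rho}$.*

**Corollary 2.** *Suppose that $x(v)=\mu_v$ for all $v$, and let $\epsilon^*=\inf\{\epsilon\in(0,1]:(1-\epsilon)\mathbf x\in\Lambda(\boldsymbol\gamma)\}$. Put $w_v=\mu_v/\gamma_v$ and*
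$$\epsilon_0=\max\left\{\max_{uv\in E}\frac{x_{uv}}{\mu_uw_v+\mu_vw_u},\ \max_{x(A,B)>0}\min\left\{\frac{x(A,B)}{w(A\cup B)\,b(A,B)},\frac1{\sqrt{w(A\cup B)}}\right\}\right\},$$
*where division by zero gives $+\infty$. If $\epsilon_0\le1/2$, then $\epsilon_0/20\le\epsilon^*\le C\epsilon_0\log^7(1/\epsilon_0)$.*

For example, take $\mu_v=1$, a common $\gamma\le1/4$, and equal rates on all edges.

| Topology | Order of $\epsilon_0$ |
|---|---|
| One edge | $\sqrt\gamma$ |
| Odd cycle | $\gamma$ |
| Even cycle on $n$ nodes | $\max\{\gamma,\sqrt{\gamma/n}\}$ |
| Complete graph on $n\ge3$ nodes | $\gamma/n$ |

The corollaries and the table are verified in Appendix G.

## 3. Linear control of the fluctuations

In this section and the next, $\boldsymbol\gamma$ denotes the abandonment rates *after* division by $K$. We fix $0<\epsilon\le1/2$ and put $L=\log(1/\epsilon)$. We delete edges with $x_e=0$ and isolated nodes, and we assume
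$$s_v\ge\epsilon\mu_v,\qquad Kx_{uv}\le\mu_uq_v+\mu_vq_u,\qquad Kx(A,B)\le5q(A\cup B)b(A,B).\tag{2}$$

Let $\tau_v=q_v/\mu_v$, the mean time for which node $v$ can afford to hold its qubits. Orient each edge as $e=(u,v)$ with $\tau_u\ge\tau_v$, and put $\tau_e=\tau_u$. On this edge, qubits of $u$ will wait for qubits of $v$. By (2),
$$x_e\le\frac{2\mu_u\mu_v\tau_e}K=\frac{2q_u\mu_v}K.\tag{3}$$

### 3.1. A single time scale

Changing the rate of an edge affects both of its ends equally. An imbalance can therefore be moved along a walk, changing sign at each step. At time scale $T$ it can also be absorbed, by spare qubits or by inventory.

Fix $T>0$ and $U\subseteq V$. Let $F$ be the set of edges inside $U$ with $\tau_e\le T$. Put $\theta_e=\tau_e/T$ for $e\in F$, and $\theta_e=1$ for the other edges. Define
$$\kappa_v=s_v+\sum_{e\ni v}\theta_ex_e\quad(v\in U),\qquad\omega=K/T.$$

**Lemma 1.** *Assume (2). For every $m\ge16$ there are matrices $\Phi\in\mathbb R^{F\times U}$ and $\Psi,P\in\mathbb R^{U\times U}$ such that*
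$$\zeta_v=\sum_{e\in F,\,e\ni v}(\Phi\zeta)_e+(\Psi\zeta)_v+(P\zeta)_v\qquad(\zeta\in\mathbb R^U,\ v\in U),$$
*and the following hold.*

*(i) $|\Phi|\boldsymbol\mu\le M\mathbf x$ and $|\Psi|\boldsymbol\mu\le M\boldsymbol\kappa$, where $M=C\sqrt m\log m$.*

*(ii) $|P|\boldsymbol\mu\le\boldsymbol\mu$, and each column of $|P|+|\Psi|$ sums to at most one.*

*(iii) $|P_{vu}|\le\frac23\mathbf 1_{\{u=v\}}+\frac{4\mu_v}{3m\omega}$.*

Here $\Phi$ moves the imbalance, $\Psi$ absorbs part of it, and $P$ spreads what remains. The proof is in Appendix B.

### 3.2. All time scales

A *signal* is a locally bounded measurable function $\xi_v(t)$ on $V\times\mathbb R$. A *filter* is a map
$$(X\xi)(t)=\sum_v\int_{[0,\infty)}\xi_v(t-r)\,X_v(dr),$$
where the $X_v$ are finite signed measures with compact support. Replacing them by their total variations gives the filter $|X|$.

**Definition 2.** A *pulse* is a signal with $0\le\varphi_v(t)\le\mu_v/K$ and $\sum_v\int\varphi_v(t)\,dt\le1$. A measurable family of pulses $(\varphi^i)$, with a $\sigma$-finite measure $\nu$ on its index set, is *admissible* if $\int\varphi^i_v(t)\,\nu(di)\le\mu_v$ for all $v$ and $t$. We let $\|X\|$ be the least $\sigma$ such that
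$$(|X|\varphi)(0)\le\frac\sigma K\qquad\text{and}\qquad\int(|X|\varphi^i)(0)^2\,\nu(di)\le\frac{\sigma^2}K$$
for all pulses and all admissible families.

A pulse bounds the disturbance caused by one qubit. The two conditions control the jumps and the variance of the output of $X$. The quantity $\|\cdot\|$ satisfies the triangle inequality. Viewing $\boldsymbol\mu$ as a constant signal, we also have
$$|X|\boldsymbol\mu\le\alpha\ \text{ and }\ |X|\varphi\le\beta/K\text{ for all pulses}\quad\Longrightarrow\quad\|X\|\le\max\{\beta,\sqrt{\alpha\beta}\}.\tag{4}$$
Indeed, bound one factor of the square by $\beta/K$ and integrate the other.

**Proposition 2.** *Assume (2). There are filters $J_{e,v}$ (for $v\in e$), $D_v$ and $Z_e$ such that, for every signal vanishing on $(-\infty,0]$,*
$$\sum_{e\ni v}J_{e,v}\xi+D_v\xi=\xi_v,\qquad(Z_e\xi)(t)=\int_0^t(J_{e,v}\xi-J_{e,u}\xi)(r)\,dr\quad\text{for }e=(u,v),\tag{5}$$
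*and*
$$\|J_{e,v}\|\le CL^3x_e,\qquad\|D_v\|\le CL^3s_v,\qquad\|Z_e\|\le CL^3x_e\tau_e.$$

In words, an unplanned consumption $\xi_v$ is paid for by supplying $J_{e,v}\xi$ less to each edge and by discarding $D_v\xi$ less. The resulting change of inventory on edge $e$ is $Z_e\xi$. The proof, in Appendix C, applies Lemma 1 repeatedly at each dyadic time scale. Each node takes part in only $O(L)$ scales, which is why the spread of the rates does not matter.

## 4. The matching policy

### 4.1. Construction

Put
$$g_u=s_u+\sum_{e=(u,v)}x_e\le\mu_u,\qquad h_u=q_u/g_u.$$
Each node $u$ has a *reserve* and a *room*. The room has $H_u(t)$ occupants, which are qubits or dummies. The policy also maintains a level $R_u(t)$ and a deficit $d_u(t)$ for the reserve. Initially the reserves are empty, $R_u=d_u=0$, and the rooms hold independent Poisson$(3q_u/4)$ numbers of dummies.

The input of the filters is zero for $t\le0$. For $t>0$ it is
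$$\xi_v(t)=\frac{d_v(t-)}{h_v}+\sum_{e=(u,v)}\frac{x_e}{q_u}\Big(H_u(t-)-\frac{3q_u}4\Big).\tag{6}$$
From now on, $J_{e,v}(t)$, $D_v(t)$ and $Z_e(t)$ denote the outputs for this input. The planned rates out of and into the reserves are
$$f_e=\frac{x_e}4-J_{e,v}\quad\text{for }e=(u,v),\qquad I_u=\frac{s_u}8+\sum_{e=(u,v)}\Big(\frac{x_e}4-J_{e,u}\Big)+\frac{d_u(t-)}{h_u}.\tag{7}$$
Let $\hat f_e$ and $\hat I_u$ be their projections onto $[0,x_e/2]$ and $[0,\mu_u/2]$. The policy forms pairs of qubits by the following rules, without looking at the requests.

1. **Arrivals.** A new qubit at $v$ becomes a *scout* with probability $1/2$. It enters the reserve with probability $\hat I_v/\mu_v$. Otherwise it is *free*.

2. **Scans.** For a scout at $v$, put $\pi_e=2\hat f_e/\mu_v$ for each $e=(u,v)$, and $\pi_0=1-\sum_e\pi_e>0$.
   - For each such $e$, place the qubits of reserve $u$ independently and uniformly on $[0,R_u]$. Add a unit-rate Poisson process of fictitious points on $(R_u,\infty)$, and let $Y_e$ be the first point.
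   - Let $Y_0$ be an independent standard exponential. Put $Y=\min_iY_i/\pi_i$, where $i$ ranges over $0$ and these edges.
   - If index $0$ attains the minimum, the scout becomes free. If $e$ attains it, the scout is paired with the qubit at $Y_e$, or is discarded if that point is fictitious.
   - In all cases, for every $e=(u,v)$, replace $R_u$ by $(R_u-\pi_eY)^+$ and add $\pi_eY$ to $d_u$.

3. **Free qubits.** Put $O_v=\mu_v-\hat I_v-\sum_{e=(u,v)}\hat f_e$. Call $v$ *short* if
$$O_v<\frac{3g_v}4+\sum_{e=(u,v)}\frac{x_e}{q_u}H_u(t-).\tag{8}$$
   - If $v$ is not short, a free qubit joins room $v$ with probability $3g_v/(4O_v)$. For $e=(u,v)$, it is paired with each given occupant of room $u$ with probability $x_e/(q_uO_v)$. Otherwise it is discarded. Pairs containing a dummy are also discarded.
   - While $v$ is short, its free qubits are discarded. Auxiliary clocks then add dummies to room $v$ at rate $3g_v/4$ and, for $e=(u,v)$, discard each occupant of room $u$ at rate $x_e/q_u$.

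4. **Between scans.** Dummies at $u$ abandon at rate $\gamma_u$, as qubits do. The level and the deficit follow
$$\dot R_u=\hat I_u-\gamma_uR_u,\qquad\dot d_u=-d_u/h_u-\sum_{e=(u,v)}\hat f_e.$$

### 4.2. Throughput analysis

Let $\mathcal G_t$ be the history of the rooms, the free qubits, and the scouts, including the value $Y$ and the minimizing index of each scan. It does not record entries into a reserve, abandonments from a reserve, or the other points of a scan.

**Lemma 2.** *Given $\mathcal G_t$, the reserve contents are independent Poisson variables with means $R_u(t)$. In this filtration the following hold.*

*(i) Scouts arrive at $v$ at rate $\mu_v/2$. The value $Y$ of a scan is a standard exponential, independent of the past and of the minimizing index, which has law $\pi$.*

*(ii) The processes $H_u$ are independent stationary $M/M/\infty$ queues with arrival rates $3g_u/4$ and mean sojourn times $h_u$.*

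The proof is in Appendix D. The lemma shows that $\xi$ has mean zero and is built from admissible families of pulses. This gives the following estimate, proved in Appendix E.

**Lemma 3.** *Let $\eta=1/256$. For every $c>0$ there is a constant $C_0$, depending only on $c$, with the following property. Suppose that (2) holds with $K\ge C_0L^7$, and put $\delta=c\epsilon^2$. For $t>0$, let $X$ be any of*
$$J_{e,v}(t)/x_e,\qquad D_v(t)/s_v,\qquad Z_e(t)/(x_e\tau_e),\qquad d_v(t-)/q_v.$$
*Then, for every node $u$,*
$$\mathbb E[(|X|-\eta)^+]\le\delta,\qquad\mathbb E[H_u(t-)(|X|-\eta)^+]\le\delta\,\mathbb E[H_u(t-)].$$

The second bound is needed because a room may be occupied very rarely, and the controller must behave well at exactly those times. Together, the two bounds show that projections, shortages and fictitious points cost little on every edge.

**Proposition 3.** *There is an absolute constant $C$ such that, if (2) holds with $K\ge CL^7$, then the number $M_e(t)$ of pairs of qubits formed on edge $e$ by time $t$ satisfies*
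$$\liminf_{t\to\infty}\mathbb E[M_e(t)]/t\ge(1-\epsilon)x_e\qquad\text{for every }e.$$

The proof is in Appendix F. Restarting the policy periodically then stabilizes the requests.

## 5. Conclusions and future work

For two-party requests, the capacity region of a switch with decoherence is governed by two obstructions. Qubits must meet, and each signed sum of qubit queues must fit in the inventory that the nodes can afford. These conditions lose a factor $1-\epsilon$ in throughput and a factor $C\log^7(1/\epsilon)$ in coherence time, uniformly over all switches in our model.

Several questions remain.

(i) The best exponent of the logarithm lies between $1$ and $7$.

(ii) Our policy idles and uses the rates, so Theorem 1(ii) says nothing about Max-Weight. Is there a policy with the same guarantee that does not know the rates?

(iii) We have not treated requests among three or more nodes, slotted time, or the correlated abandonments allowed in [17].

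## References

[1] A. AmaniHamedani, A. Aouad and A. Saberi. Adaptive approximation schemes for matching queues. arXiv:2501.08775, 2025.

[2] A. Aouad and Ö. Sarıtaç. Dynamic stochastic matching under limited time. *Operations Research* 70, 2022.

[3] N. Arnosti, R. Niazadeh, P. Nuti and F. Simon. Dynamic matching with abandonment: Optimal guarantees via static priority policies. arXiv:2610.12991, 2026.

[4] A. Aveklouris, L. DeValve, M. Stock and A. R. Ward. Matching impatient and heterogeneous demand and supply. arXiv:2102.02710.

[5] N. Bansal and O. Feldheim. The power of two choices in graphical allocation. *STOC*, 2022.

[6] S. Bhambay, T. Vasantam and N. Walton. Optimal scheduling in a quantum switch. 2025.

[7] N. Collina, N. Immorlica, K. Leyton-Brown, B. Lucier and N. Newman. Dynamic weighted matching with heterogeneous arrival and departure rates. *WINE*, 2020.

[8] W. Dai, A. Rinaldi and D. Towsley. The capacity region of entanglement switching: Stability and zero latency. *IEEE QCE*, 2022.

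[9] A. Kohlenberg and I. Gurvich. The cost of impatience in dynamic matching: Scaling laws and operating regimes. *Management Science*, 2025.

[10] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[11] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM* 46, 1999.

[12] H. Räcke. Minimizing congestion in general networks. *FOCS*, 2002.

[13] R. Srikant. LP-based algorithms for scheduling in a quantum switch. arXiv:2603.27812, 2026.

[14] G. Vardoyan, S. Guha, P. Nain and D. Towsley. On the stochastic analysis of a quantum entanglement switch. arXiv:1903.04420, 2019.

[15] T. Vasantam and D. Towsley. A throughput optimal scheduling policy for a quantum switch. 2022.

[16] C. Yan and S. M. Varma. Impatience makes matching NP-hard. arXiv:2611.20234, 2026.

[17] M. Zubeldia, P. R. Jhunjhunwala and S. T. Maguluri. Matching queues with abandonments in quantum switches: Stability and throughput analysis. arXiv:2209.12324, 2022.

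## Appendix A. Proofs of Theorem 1(i) and Proposition 1

**Theorem 1(i).** By assumption, the expected number of attempts of type $e$ by time $t$ is $x_et+o(t)$. The expected number of abandonments at $v$ is $\gamma_v\int_0^t\mathbb E[Q_v(r)]\,dr$. Counting the qubits of $v$ gives $s_v\ge0$ and
$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E[Q_v(r)]\,dr\le q_v.\tag{9}$$
In an attempt on $uv$, the earlier qubit was stored when the later one arrived. The expected number of attempts is therefore at most $\int_0^t\mathbb E[\mu_uQ_v+\mu_vQ_u]\,dr$, and (E) follows.

For (C), write $S=A\cup B$, $a=x(A,B)$ and $b=b(A,B)$, and assume $a>0$. The numbers $\mu(A)-a$ and $\mu(B)-a$ are nonnegative and sum to $b$. If $a\le3b$, then summing (E) gives
$$a\le\mu(A)q(B)+\mu(B)q(A)\le(a+b)q(S)\le4b\,q(S).$$

Suppose now that $\beta:=b/a<1/3$. Put $W=Q(A)-Q(B)$ and fix an integer $j$. Arrivals give $|W-j|$ a drift of at least $2a\mathbf 1_{\{W=j\}}-b$. Attempts between $A$ and $B$ do not change $W$. The expected number of qubits that leave $S$ in any other way is at most $bt+o(t)$, and each changes $|W-j|$ by at most one. Since $\mathbb E[Q_v(t)]\le\mu_v/\gamma_v$, we obtain
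$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb P(W(r)=j)\,dr\le\beta.$$

For each integer $n\ge0$ we have $Q(S)\ge|W|\ge\sum_{k=0}^{n-1}(1-\mathbf 1_{\{|W|\le k\}})$. By (9), $q(S)\ge n-n^2\beta$. This rules out $\beta=0$. Taking $n$ nearest to $1/(2\beta)$ gives
$$q(S)\ge\frac1{4\beta}-\frac\beta4\ge\frac1{5\beta},$$
which is (C). $\square$

**Proposition 1.** (i) Take $\boldsymbol\mu=(1,2)$, $\boldsymbol\gamma=(1,1)$ and $x=1$. Then $\mathbf q=(0,1)$, and (E) and (C) hold. Now use the rates $\boldsymbol\gamma/K$. When a qubit arrives at node 1, the lifetimes of all earlier qubits of node 2 have expired with probability at least $e^{-2K}$. Independently, the new qubit abandons before the next arrival at node 2 with probability $1/(2K+1)$. No policy can use such a qubit, so $\epsilon\ge e^{-2K}/(2K+1)\ge e^{-4K}$.

(ii) Take $\mu_v=1$, $\gamma_v=\epsilon$ and $x_e=(1-\epsilon)/2$, so that $q_v=1$ and (E) holds. By (1), every nonempty cut other than the bipartition has $b(A,B)\ge1-\epsilon$, so it satisfies (C). For the demand $(1-\epsilon)\mathbf x$ and the rates $\boldsymbol\gamma/K$, inequality (C) for the bipartition implies $n/8\le5(2nK)(2\epsilon n)$. $\square$

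## Appendix B. Proof of Lemma 1

**Step 1: Small sets expand.** For disjoint $A,B\subseteq U$, let $S=A\cup B$, $y=\mathbf 1_A-\mathbf 1_B$ and
$$\Gamma=\kappa(S)+\sum_{uv\in F}x_{uv}|y_u+y_v|.$$
We claim that
$$\mu(S)\le m\omega\quad\Longrightarrow\quad\Gamma\ge\frac{\mu(S)}{7\sqrt m}.\tag{10}$$

By (1), $\Gamma\ge b(A,B)$. Let $A',B',S'$ be the parts of $A,B,S$ on which $\tau_v\le T$. Since $\kappa_v\ge\mu_v\min\{1,\tau_v/T\}$, we also have $\Gamma\ge\mu(S\setminus S')+q(S')/T$. Hence
$$b(A',B')\le b(A,B)+\mu(S\setminus S')\le2\Gamma.$$
If $\Gamma\ge\mu(S)/6$, then (10) holds. Otherwise $2x(A',B')\ge\mu(S)-3\Gamma\ge\mu(S)/2$, and (2) gives $K\mu(S)/4\le10T\Gamma^2$. Thus $\Gamma^2\ge\omega\mu(S)/40\ge\mu(S)^2/(40m)$, which proves (10).

**Step 2: A flow problem.** A *route* from $u$ is one of the following in the graph $(U,F)$:

- a walk to a node $v$, followed by absorption at $v$;
- a closed walk with an odd number of edges;
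- a walk to a node $v$ without absorption, called a *transfer*.

For now, walks have between $0$ and $2|U|$ edges. A *plan* gives the routes from each $u$ nonnegative weights of total $\mu_u$, such that the transfers from $u$ to $v$ have total weight $w_{uv}\le\mu_u\mu_v/(m\omega)$. The load of an edge is its weighted number of traversals. The load of a node is the weight absorbed there.

We claim that some plan has loads at most $Mx_e$ and $M\kappa_v$, with $M=C\sqrt m\log m$. Plans form a nonempty polytope. By the minimax theorem, it suffices to find, for all positive edge lengths $\ell_e$ and absorption costs $\ell_v$, a plan of total cost at most $M\,\mathrm{Vol}$, where
$$\mathrm{Vol}=\sum_{e\in F}x_e\ell_e+\sum_{v\in U}\kappa_v\ell_v.$$

Let $r_u$ be the minimum of the following three quantities, the last two of which may be infinite:

- $\min_v\{\mathrm{dist}(u,v)+\ell_v\}$;
- half the length of the shortest odd closed walk from $u$;
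- the least radius at which the closed ball around $u$ has $\mu$-mass at least $m\omega$.

The function $u\mapsto r_u$ is 1-Lipschitz. There is a plan of cost at most $2\sum_u\mu_ur_u$: in the third case, spread the transfers over the ball in proportion to $\boldsymbol\mu$. It remains to bound this sum.

**Step 3: Region growing.** Put $\alpha=1/(28\sqrt m)$ and $\beta=4\log(2m/\alpha^2)$. Fix $r\in2^{\mathbb Z}$ and let $U_r=\{u:r<r_u\le2r\}$. Starting from $(U,F)$, we remove sets of nodes until no node of $U_r$ remains.

Take a remaining $u\in U_r$. In the remaining graph, let $S_t$ be the closed ball of radius $t$ around $u$. Let $\partial(t)$ be the $x$-weight of the remaining edges that leave $S_t$, and let $W(t)=\sum x_e\ell_e$ over the remaining edges that meet $S_t$. For $t\le r/2$ we have $\mu(S_t)<m\omega$. We claim that some $t\in[0,r/2]$ satisfies
$$\partial(t)\le\alpha\mu(S_t)+\frac\beta rW(t).\tag{11}$$

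Suppose not. The edges at $u$ longer than $r/4$ have weight at most $4W(0)/r$. Since (11) fails at $t=0$, the other edges at $u$ have weight more than $\alpha\mu_u$. By (3), $x_{uv}\le2\mu_u\mu_v/\omega$ on $F$, so $\mu(S_{r/4})\ge\alpha\omega/2$. Also $W(t)\ge\int_0^t\partial$. Therefore
$$\partial(t)\ge\frac{\alpha^2\omega}2+\frac\beta r\int_0^t\partial\qquad(r/4\le t\le r/2).$$
It follows that $\partial(r/2)\ge\frac12\alpha^2\omega e^{\beta/4}=m\omega$. This contradicts $\partial(r/2)\le\mu(S_{r/2})<m\omega$.

Remove a ball $S=S_t$ that satisfies (11). Every $v\in S$ has $r/2<r_v\le5r/2$, and hence $\ell_v>r/2$. Split $S$ into $A$ and $B$ by the parity of the number of edges on a chosen shortest path from $u$ in the remaining graph. An edge $e$ inside $A$ or inside $B$ closes an odd walk of length at most $r+\ell_e$, so $\ell_e>r$. Thus (10) gives
$$4\alpha\mu(S)\le\frac2r\sum_{v\in S}\kappa_v\ell_v+\frac2rW(t)+\sum_{e\in F\text{ leaving }S}x_e.$$

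Sum this over the removed balls. An edge leaves at most two of them, and it is counted in $\partial(t)$ for the first ball that it meets. It is counted in $W(t)$ at most once. Using (11), we get
$$2\alpha\mu(U_r)\le\frac{2\beta+2}r\,\mathrm{Vol}_r,$$
where $\mathrm{Vol}_r$ is the part of $\mathrm{Vol}$ due to the nodes with $r/2<r_v\le5r/2$ and the edges that meet them. Each node or edge contributes for at most six values of $r$. Hence
$$\sum_u\mu_ur_u\le\sum_r2r\mu(U_r)\le C\sqrt m\log m\cdot\mathrm{Vol},$$
and the claim of Step 2 follows.

**Step 4: Symmetrization.** Take such a plan, and put $\nu_v=\sum_uw_{uv}$. For each $v$ with $\nu_v>\mu_v$, replace the original transfers into $v$ as follows. For every ordered pair of them, follow the first to $v$ and then the second backwards. Give this walk the product of their weights divided by $\nu_v$.

The total weight from each node is unchanged, and loads at most double. For these $v$ we have $w_{u'v}/\nu_v\le\mu_{u'}/(m\omega)$. So the new transfer weight from $u$ to $u'$ is at most $2\mu_u\mu_{u'}/(m\omega)$. The new weight into $u'$ is at most $\mu_{u'}+\sum_vw_{u'v}\le2\mu_{u'}$.

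Now add the reversal of every transfer, and divide the weights of all routes by three. The transfer weights become symmetric and at most $4\mu_u\mu_v/(3m\omega)$. The routes from $u$ have total weight in $[\mu_u/3,\mu_u]$. Loads are at most $4/3$ times the original ones.

**Step 5: The matrices.** For a walk $v_0,\dots,v_k$,
$$\mathbf 1_{v_0}=\sum_{i=1}^k(-1)^{i-1}(\mathbf 1_{v_{i-1}}+\mathbf 1_{v_i})+(-1)^k\mathbf 1_{v_k}.$$
Define column $u$ of the matrices by applying this identity to each route from $u$, multiplied by its weight divided by $\mu_u$. The edge coefficients go into $\Phi$. The last term goes into $\Psi$ for an absorption, and into $P$ for a transfer. For an odd closed walk, half of the alternating sum already equals $\mathbf 1_u$, and we use only that half.

The unassigned part of $\mathbf 1_u$, which is at most $2/3$, is added to $P_{uu}$. The load bounds give (i), and the transfer bounds give (iii). The bound on column sums holds by construction, and symmetry of the transfer weights gives $|P|\boldsymbol\mu\le\boldsymbol\mu$. $\square$

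## Appendix C. Proof of Proposition 2

We identify each output with the filter that produces it from $\xi$.

**Step 1: Two local operations.** Choose $T_v\in2^{\mathbb Z}$ so that $[T_v,2T_v)$ contains a median of $(\tau_e)_{e\ni v}$ with weights $x_e$. Call $e\ni v$ *slow* at $v$ if $\tau_e\ge T_v$, and *fast* at $v$ if $\tau_e\le2T_v$. Let $\sigma_v^{\rm s}$ be $s_v$ plus the weight of the slow edges, and define $\sigma_v^{\rm f}$ likewise with the fast edges. Both are at least $\mu_v/2$.

- To *store* $\zeta$ at $v$, add $s_v\zeta/\sigma^{\rm s}_v$ to $D_v$. For every slow $e$, add $x_e\zeta/\sigma^{\rm s}_v$ to $J_{e,v}$.
- To *disperse* $\zeta$ from $v$, add $s_v\zeta/\sigma^{\rm f}_v$ to $D_v$. For every fast $e=vw$, add $x_e\zeta/\sigma^{\rm f}_v$ to both $J_{e,v}$ and $J_{e,w}$, and subtract it from $D_w$.

Each operation adds $\zeta$ to the left side of the balance equation in (5) at $v$, and nothing at other nodes. Dispersing does not affect any $Z_e$.

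**Step 2: The filters.** Let $k_T=T^{-1}\mathbf 1_{[0,T]}$ and $\psi_T=k_T-k_{2T}$. Let $\Theta$ be the power of two in $[\epsilon^{-3},2\epsilon^{-3})$. For $T\in2^{\mathbb Z}$, put $V_T=\{v:T_v\le T<\Theta T_v\}$. Each node lies in at most $CL$ of these sets, and
$$\xi_v=(\xi_v-k_{T_v}*\xi_v)+\sum_{T:\,v\in V_T}\psi_T*\xi_v+k_{\Theta T_v}*\xi_v.$$
We store the first term and disperse the last.

For the middle terms, fix $T$ and let $\zeta^T=(\psi_T*\xi_v)_{v\in V_T}$. Let $n$ be the least integer with $(3/4)^n\le\epsilon^2$. For $0\le j<n$, apply Lemma 1 with $U=V_T$ and $m=16(4/3)^j$. This gives $\Phi_j,\Psi_j,P_j$ and $M_j\le CL(4/3)^{j/2}$. Put $\Pi_j=P_{j-1}\cdots P_0$, with $\Pi_0$ the identity. Iterating the identity of Lemma 1 splits $\zeta^T$ into three parts, which we assign as follows.

- For $e=uv\in F$, add $\sum_j(\Phi_j\Pi_j\zeta^T)_e$ to both $J_{e,u}$ and $J_{e,v}$.
- Add $(\Pi_n\zeta^T)_v$ to $D_v$.
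- Put $a_v^T=\kappa_v^{-1}\sum_j(\Psi_j\Pi_j\zeta^T)_v$. Add $s_va_v^T$ to $D_v$, and add $\theta_ex_ea_v^T$ to $J_{e,v}$ for every $e\ni v$.

In the third part, if $e=vw$ with $w\notin V_T$, we also add $x_ea_v^T$ to $J_{e,w}$. To restore the balance at $w$, we store $-x_ea_v^T$ at $w$ if $T<T_w$, and we disperse it from $w$ if $T\ge\Theta T_w$.

The balance equation now holds at every node. The kernels of $J_{e,v}-J_{e,u}$ have compact support and total mass zero, so the second equation in (5) defines a filter $Z_e$.

**Step 3: The middle terms.** We have $|\psi_T|=k_{2T}$, and the primitive of $\psi_T$ is bounded by $Tk_{2T}$. If $\varphi$ is a pulse, then at each time the vector $z=(k_{2T}*\varphi_v)_{v\in V_T}$ satisfies $z\le\boldsymbol\mu/K$ and $\sum_vz_v\le\omega/K$. Since $\frac23+\frac1{12}=\frac34$, Lemma 1(ii) and (iii) give, by induction,
$$|P_{j-1}|\cdots|P_0|\,z\le(3/4)^j\boldsymbol\mu/K.$$
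Also $|\Pi_j|\boldsymbol\mu\le\boldsymbol\mu$.

Apply (4) with $\alpha=M_j$ and $\beta=(3/4)^jM_j$. It shows that $(\Phi_j\Pi_j\zeta^T)_e/x_e$ and $(\Psi_j\Pi_j\zeta^T)_v/\kappa_v$ have norm at most $CL$. The same holds for $T^{-1}$ times their primitives. Hence
$$\|a_v^T\|\le CL^2,\qquad\Big\|\int a_v^T\Big\|\le CL^2T.$$
Applying (4) with $\alpha=1/\epsilon$ and $\beta=\epsilon$ gives $\|(\Pi_n\zeta^T)_v\|\le s_v$.

Now sum over the $CL$ scales of each node, and use $\theta_eT\le\tau_e$ on edges inside $V_T$. This gives the required bounds for all contributions other than those of storing and dispersing.

**Step 4: The local operations.** Let $\zeta_w^{\rm s}$ and $\zeta_w^{\rm f}$ be the totals stored at and dispersed from $w$. By (4), $\xi_w$ and its time averages have norm at most $\mu_w$. The primitive of $\xi_w-k_{T_w}*\xi_w$ has a kernel bounded by $T_wk_{T_w}$. Each neighbor of $w$ contributes at most $CL$ scales, and the edges at $w$ have total weight at most $\mu_w$. Step 3 therefore gives
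$$\|\zeta_w^{\rm s}\|+\|\zeta_w^{\rm f}\|\le CL^3\mu_w,\qquad\Big\|\int\zeta_w^{\rm s}\Big\|\le CL^3\mu_wT_w.$$
Since $T_w\le\tau_e$ on slow edges, this bounds every remaining contribution except the amount subtracted from $D_u$ by its neighbors,
$$X_u=\sum_{w:\ uw\text{ fast at }w}x_{uw}\zeta_w^{\rm f}/\sigma_w^{\rm f}.$$

We bound $X_u$ by (4). First, $|a_v^T|\boldsymbol\mu\le\sum_jM_j\le CL/\epsilon$. So $|\zeta_w^{\rm f}|\boldsymbol\mu\le CL^2\mu_w/\epsilon$, and
$$|X_u|\boldsymbol\mu\le CL^2\mu_u/\epsilon\le CL^2s_u/\epsilon^2.$$

Second, let $\varphi$ be a pulse. The bound on column sums in Lemma 1(ii) gives
$$\sum_{v\in V_T}\kappa_v|a_v^T|\varphi\le\sum_{v\in V_T}k_{2T}*\varphi_v\le\frac1T\sum_{v\in V_T}\int\varphi_v.$$
Only scales $T\ge\Theta T_w$ are dispersed from $w$, and the edges from $v$ that leave $V_T$ have weight at most $\kappa_v$. Therefore
$$\sum_wT_w|\zeta_w^{\rm f}|\varphi\le\frac1\Theta\Big(1+\sum_T\sum_{v\in V_T}\int\varphi_v\Big)\le\frac{CL}\Theta.$$
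By (3), $x_{uw}/\sigma_w^{\rm f}\le8\mu_uT_w/K$ on fast edges. Thus $|X_u|\varphi\le CL\epsilon^2s_u/K$, and (4) gives $\|X_u\|\le CL^3s_u$. $\square$

## Appendix D. Proof of Lemma 2

We use induction over the events recorded in $\mathcal G$. Between two such events, the deficits solve a Volterra equation with Lipschitz coefficients. So all rates are well defined and are deterministic given the recorded past. Events do not accumulate, because qubits and dummies are created at bounded rates.

Suppose that the claim about the reserves holds just after a recorded event. By Poisson thinning, entries into reserve $u$ form a Poisson process of rate $\hat I_u$ that is independent of the clocks producing the next recorded event. Each reserve qubit abandons independently at rate $\gamma_u$. The contents therefore remain independent and Poisson, with means solving $\dot R_u=\hat I_u-\gamma_uR_u$. Recorded events other than scans do not involve the reserves.

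At a scan, the real and fictitious points form independent unit-rate Poisson processes on the half-line, one for each edge into $v$. Regard $Y_0$ as the first point of one more such process. Run process $i$ at speed $\pi_i$. The speeds sum to one, so the time $Y$ of the first point is a standard exponential, and its index is independent of $Y$ with law $\pi$.

By the strong Markov property, the parts of the processes beyond the positions $\pi_iY$ are again independent unit-rate Poisson processes, independent of $Y$ and of the index. The qubits left in reserve $u$ are the points in $(\pi_eY,R_u]$. Their number is Poisson with mean $(R_u-\pi_eY)^+$. This completes the induction and proves (i).

It follows that free qubits appear at $v$ with intensity $O_v$. Whether or not nodes are short, room $u$ gains occupants at rate $3g_u/4$, and each occupant leaves at rate $\gamma_u+\sum_{e=(u,v)}x_e/q_u=1/h_u$. No event changes two rooms. Together with the initial condition, this proves (ii). $\square$

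## Appendix E. Proof of Lemma 3

Fix $t$ and $u$. Let $\widetilde{\mathbb E}$ denote either $\mathbb E$ or the expectation biased by $H_u(t-)$. By Proposition 2, the normalized filters in the statement have norm at most some $\sigma=CL^3\ge1$. Let $\mathcal X$ be one of them. Write its output at time $t$ as $X=X'+X''$, according to the two terms of (6). Let $|\vartheta|\le K/(4\sigma)$.

**The reserves.** For a node $v$ and a time $r$, define
$$\varphi^{v,r}_w(t')=\frac{x_{wv}}{2\mu_vh_w}e^{-(t'-r)/h_w}\mathbf 1_{\{t'>r\}}$$
if $(w,v)$ is an oriented edge, and zero otherwise. By (3) these are pulses. They are admissible for the measure $\frac12\mu_v\,dr$.

The deficit $d_w$ is an exponentially discounted sum of the compensated jumps $\pi_eY$, and $\pi_e\le x_e/\mu_v$. Hence
$$X'=\sum_{\text{scans }(v,r,Y),\ r<t}Y\alpha_v(r)-\sum_v\int_0^t\alpha_v(r)\frac{\mu_v}2\,dr,$$
where $\alpha_v(r)$ is predictable and $|\alpha_v(r)|\le2(|\mathcal X|\varphi^{v,r})(t)$. In particular,
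$$|\alpha_v(r)|\le\frac{2\sigma}K,\qquad\sum_v\int_0^t\alpha_v(r)^2\frac{\mu_v}2\,dr\le\frac{4\sigma^2}K.\tag{12}$$

The variable $d_w(t-)/q_w$ has the same form, with $|\alpha_v(r)|\le x_{wv}e^{-(t-r)/h_w}/(\mu_vq_w)$. This bound is at most $2/K$, and its total integral against $\frac12\mu_v\,dr$ is at most $1/2$. So (12) holds for this variable too, and in that case we set $X''=0$.

By Lemma 2(i),
$$\mathcal E_r=\exp\Bigg(\vartheta\sum_{\text{scans up to }r}Y\alpha_v-\sum_v\int_0^r\Big(\frac1{1-\vartheta\alpha_v}-1\Big)\frac{\mu_v}2\,dr'\Bigg)$$
is a nonnegative local martingale. As $|\vartheta\alpha_v|\le1/2$, (12) gives $e^{\vartheta X'}\le\mathcal E_t\,e^{8\vartheta^2\sigma^2/K}$ almost surely.

In the drift of $H_u\mathcal E$, the rate of each change of $H_u$ caused by a scout at $v$ is multiplied by $(1-\vartheta\alpha_v)^{-1}\in[2/3,2]$. This uses the independence of $Y$ from the minimizing index and from the choices in Rule 3. The other rates are unchanged. The drift is thus at most
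$$\mathcal E_r\Big(\frac{3g_u}2-\frac{2H_u(r)}{3h_u}\Big).$$
Multiplying by $e^{2r/(3h_u)}$, localizing and applying Fatou's lemma, we get $\mathbb E[H_u(t)\mathcal E_t]\le9q_u/4=3\,\mathbb E[H_u(t)]$. Therefore
$$\widetilde{\mathbb E}[e^{\vartheta X'}]\le3e^{8\vartheta^2\sigma^2/K}.$$

**The rooms.** The variable $X''$ is a function of the room processes alone. By Lemma 2(ii), we may represent these by a Poisson process of points $(w,r,Y)$. Here $r\in\mathbb R$ is an arrival time at room $w$, of intensity $3g_w/4$, the mark $Y$ is a standard exponential, and $h_wY$ is the sojourn time.

For oriented edges $(w,v)$, put
$$\varphi_v^{w,r}(t')=\frac{x_{wv}}{2q_w}\mathbf 1_{\{r<t'\le r+h_w\}},$$
and set the other coordinates to zero. By (3) these are pulses. They are admissible for the measure $\frac34g_w\,dr$.

Now $X''$ is the centered sum, over the points, of a deterministic function $\chi$ with
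$$|\chi(w,r,Y)|\le2\sum_{i=0}^{\lceil Y\rceil-1}(|\mathcal X|\varphi^{w,r+ih_w})(t).$$
Consequently $|\vartheta\chi|\le\lceil Y\rceil/2$ and $\sum_w\int\chi^2\,\frac34g_w\,dr\le4\lceil Y\rceil^2\sigma^2/K$.

Let $\mathsf m$ be the intensity measure of the points, and let $B$ be the set of points present in room $u$ at time $t$. The exponential formula and the Mecke formula for Poisson processes [10] give
$$\log\mathbb E[e^{\vartheta X''}]=\int(e^{\vartheta\chi}-1-\vartheta\chi)\,d\mathsf m,\qquad\mathbb E[H_u(t)e^{\vartheta X''}]=\mathbb E[e^{\vartheta X''}]\int_Be^{\vartheta\chi}\,d\mathsf m.$$
Since $\mathbb E[\lceil Y\rceil^2e^{\lceil Y\rceil/2}]<\infty$, the first integral is at most $C\vartheta^2\sigma^2/K$. The second is at most $\frac34q_u\mathbb E[Ye^{\lceil Y\rceil/2}]$. Hence $\widetilde{\mathbb E}[e^{\vartheta X''}]\le Ce^{C\vartheta^2\sigma^2/K}$.

**Conclusion.** By the Cauchy–Schwarz inequality, $\widetilde{\mathbb E}[e^{\vartheta|X|}]\le Ce^{C\vartheta^2\sigma^2/K}$ for $0<\vartheta\le K/(8\sigma)$. Take $\vartheta=\sqrt{KL}/\sigma$, which is in this range when $C_0$ is large. Then
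$$\widetilde{\mathbb E}[(|X|-\eta)^+]\le C\vartheta^{-1}e^{CL-\eta\vartheta}.$$
Since $\vartheta\ge\sqrt{C_0}\,L/C$ and $L\ge\log2$, this is at most $c\epsilon^2$ for large $C_0$. $\square$

## Appendix F. Proofs of Proposition 3 and Theorem 1(ii)

**Proposition 3.** We apply Lemma 3 with a constant $c$ chosen at the end. The constants $C$ below do not depend on $c$. Fix $t$, and let $\widetilde{\mathbb P}$ be $\mathbb P$ or its bias by some $H_u(t-)$.

Call $X$ *small* if $\widetilde{\mathbb E}[(|X|-\eta)^+]\le\delta$. A small variable satisfies $\widetilde{\mathbb P}(|X|>2\eta)\le C\delta$. By convexity, a signed average of small variables with total absolute weight at most one is small.

*Projections.* The constant part of $I_v$ in (7) lies in $[g_v/8,g_v/4]$. The rest is $2g_v$ times a small variable. Hence $\widetilde{\mathbb E}|\hat I_v-I_v|\le2\delta g_v$, and similarly $\widetilde{\mathbb E}|\hat f_e-f_e|\le\delta x_e$. So
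$$\Delta_v:=|\hat I_v-I_v|+\sum_{e\ni v}|\hat f_e-f_e|\qquad\text{satisfies}\qquad\widetilde{\mathbb E}[\Delta_v]\le3\delta\mu_v\le3\delta s_v/\epsilon.$$

*Shortages.* Equations (5), (6) and (7) give
$$\mu_v-I_v-\sum_{e=(u,v)}f_e=\frac{3g_v}4+\sum_{e=(u,v)}\frac{x_e}{q_u}H_u(t-)+\frac{s_v}8-D_v.$$
By (8), $v$ can be short only if $D_v+\Delta_v>s_v/8$. Thus
$$\widetilde{\mathbb P}(v\text{ is short at time }t)\le C\delta/\epsilon.\tag{13}$$
Dummies enter room $u$ only while $u$ is short, and each leaves at rate $1/h_u$. Their expected number at time $t$ is therefore at most $\frac34q_u(e^{-t/h_u}+C\delta/\epsilon)$.

*Reserve levels.* Put $\Xi_u=\sum_{e=(u,v)}Z_e-d_u$. Since $\sum_{e=(u,v)}x_e\tau_e\le q_u$, under $\mathbb P$ this is $2q_u$ times a small variable at every time. By (5), (7) and Rule 4, between scans we have
$$\dot R_u\ge s_u/8-\Delta_u+\dot\Xi_u-\gamma_uR_u.$$
At a scan, $R_u$ drops by no more than $\Xi_u$ does. Integrating,
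$$R_u(t)\ge\frac{q_u}8(1-e^{-\gamma_ut})-\int_0^te^{-\gamma_u(t-r)}\Delta_u(r)\,dr+\Xi_u(t)-\gamma_u\int_0^te^{-\gamma_u(t-r)}\Xi_u(r)\,dr.$$

For $t\ge2/\gamma_u$, the first term is at least $3q_u/32$. The first integral has mean at most $3\delta q_u/\epsilon$. The last two terms together are $4q_u$ times a small variable, and $8\eta=1/32$. Therefore
$$\mathbb P(R_u(t)<q_u/32)\le C\delta/\epsilon.\tag{14}$$

*Pairs.* Let $e=(u,v)$. Scans form pairs of qubits on $e$ with intensity $\hat f_e(1-e^{-R_u/\pi_e})$, read as zero if $\pi_e=0$. By (3), $\pi_e\le2q_u/K$. Since $\xi$ has mean zero, $\mathbb E[f_e]=x_e/4$. By (14), for large $t$ the mean intensity is at least
$$x_e\big(\tfrac14-C\delta/\epsilon-e^{-K/64}\big).$$

Free qubits form pairs on $e$ at rate $x_e/q_u$ for each qubit in room $u$, unless $v$ is short. Apply (13) under the law biased by $H_u(t-)$, and subtract the dummies. The mean intensity is at least
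$$\tfrac34x_e\big(1-C\delta/\epsilon-e^{-t/h_u}\big).$$
Add the two bounds, choose $c$ small enough, and then take $K/L^7$ large enough. $\square$

**Theorem 1(ii).** Let $\mathbf x\in\mathcal R(\boldsymbol\gamma)$ and $\epsilon'=\epsilon/3$. The demand $(1-\epsilon')\mathbf x$ and the rates $\boldsymbol\gamma/K$ satisfy (2) with $\epsilon'$ in place of $\epsilon$. Since $\log(1/\epsilon')\le3\log(1/\epsilon)$, Proposition 3 applies. As $(1-\epsilon')^2>1-\epsilon$, there is a time $t_0$ with $\mathbb E[M_e(t_0)]>(1-\epsilon)x_et_0$ for every $e$ with $x_e>0$.

Run the policy in frames of length $t_0$, discarding all qubits and restarting after each frame. Use each pair for an attempt if a request of its type is waiting, and discard it otherwise. Give every pair an independent success mark of probability $p_e$.

Let $S_k$ be the number of marked pairs of type $e$ in frame $k$, and let $A_k$ be the number of new requests under the demand $(1-\epsilon)\mathbf x$. The vectors $(A_k,S_k)$ are i.i.d. with finite second moments, and $\mathbb E[S_k]>\mathbb E[A_k]$. Moreover,
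$$N_e((k+1)t_0)\le(N_e(kt_0)-S_k)^++A_k.$$
A Lindley recursion started at zero, with negative drift and finite second moments, has bounded means. Within a frame, the queue grows by at most $A_k$. Hence $\sup_t\mathbb E[N_e(t)]<\infty$. $\square$

## Appendix G. Proofs of the corollaries

**Corollary 1.** The condition $\mathbf x\in\mathcal R(\boldsymbol\gamma)$ is equivalent to $T\ge T_0$, so Theorem 1(i) gives the lower bound.

For the upper bound, put $\epsilon=(1-\rho)/4$ and $\mathbf x'=\mathbf x/(1-\epsilon)\le2\mathbf x$. The spare rates of $\mathbf x'$ are at least $s_v/2$. By (1), its values of $b$ are at least half of those of $\mathbf x$. So $\mathbf x'$ satisfies Definition 1 with coherence time $8T_0$. Apply Theorem 1(ii) to $\mathbf x'$. $\square$

**Corollary 2.** For a cut, write $a=x(A,B)$, $b=b(A,B)$ and $w=w(A\cup B)$. The demand $(1-\epsilon)\mathbf x$ has $q_v=\epsilon w_v$, and its inequalities are
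$$(1-\epsilon)x_{uv}\le\epsilon(\mu_uw_v+\mu_vw_u),\qquad(1-\epsilon)a\le5\epsilon w(b+2\epsilon a).$$
If $\epsilon\le1/2$ and $a>0$, the second implies $\epsilon wb\ge a/20$ or $\epsilon^2w\ge1/40$. Together with the first, this gives $\epsilon^*\ge\epsilon_0/20$.

Conversely, let $K=C\log^7(1/\epsilon_0)\ge1$ be as in Theorem 1. We may assume $K\epsilon_0<1$. Under the rates $K\boldsymbol\gamma$, the demand $(1-K\epsilon_0)\mathbf x$ has $q_v=\epsilon_0w_v$, and its value of $b$ is at least $b+2\epsilon_0a$. By the definition of $\epsilon_0$, it belongs to $\mathcal R(K\boldsymbol\gamma)$. Theorem 1(ii) gives $\epsilon^*\le(K+1)\epsilon_0$. $\square$

**The table.** On a $k$-regular graph, the edge term of $\epsilon_0$ is $\gamma/(2k)$. The bipartition of a bipartite graph on $n$ nodes has $b=0$ and contributes $\sqrt{\gamma/n}$. Every other cut of a cycle has $b\ge1$ and $x(A,B)\le|S|/2$, where $S=A\cup B$, so it contributes at most $\gamma/2$. On the complete graph with $n\ge3$, we have $x(A,B)\le|S|^2/(4(n-1))$ and $b\ge|S|/4$, so each cut contributes at most $\gamma/(n-1)$. $\square$
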